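# The Shape of the Set of Correlated Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated perfect equilibria (CPEs) of Kline, Huang and Man form a nonempty union of faces of the correlated equilibrium polytope. We prove the converse. Every polytope, with any nonempty union of its faces, is affinely isomorphic to the correlated equilibria and the CPEs of some two-player game. The game can be chosen to have a unique Nash equilibrium and no correlated equilibrium that uses a weakly dominated strategy. We deduce a characterization of two-player CPE payoff sets, and show that deciding whether two CPEs are joined by a path of CPEs is PSPACE-complete. For generic normal-form payoffs, every correlated equilibrium is a CPE. However, for every nonempty finite simplicial complex there are a two-player game tree and an open set of terminal payoffs on which the CPE outcomes of the reduced normal form have the homotopy type of that complex.

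**Keywords:** Correlated Equilibrium, Perfection, Dual Vectors, Universality

**JEL classification codes:** C72

## 1. Introduction

Much of the appeal of correlated equilibrium (Aumann, 1974) comes from its geometry. The Nash equilibria of a game may form a complicated set, but its correlated equilibria always form a polytope. Kline, Huang and Man (2026), henceforth KHM, refine the concept by requiring that equilibrium recommendations remain optimal under a common, completely mixed perturbation of the mediator's distribution. They show that the resulting *correlated perfect equilibria* (CPEs) form a finite union of polyhedra. They also give a nonconvex example, in which two convex pieces meet at a point. How much of the geometry of correlated equilibrium survives? For instance, must the set of CPEs be connected, or must each of its components contain a Nash equilibrium?

In this paper, we determine exactly which shapes occur. It follows at once from KHM's characterization that the CPEs form a nonempty union of faces of the correlated equilibrium polytope. Our main result (Theorem 1) is that there is no other restriction up to affine isomorphism, even with two players. One may prescribe the polytope, the faces that survive, and the payoffs as an affine function on the polytope.

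The games we construct have only one Nash equilibrium, and none of their correlated equilibria uses a weakly dominated strategy. The shape is therefore inherited from neither Nash equilibrium nor admissibility. It comes from the requirement that both players derive their beliefs from the same perturbation.

We then ask whether these shapes depend on accidental ties. For generic normal-form payoffs the refinement removes nothing (Proposition 1). The ties imposed by a game tree, however, are enough. Every finite homotopy type occurs for an open set of terminal payoffs of some two-player tree, both among the CPEs of the reduced normal form and among their outcomes (Theorem 2). The reduction matters because unused copies of strategies can change the set of CPEs (Proposition 2). This qualifies an invariance claim in KHM.

Section 2 gives definitions, Section 3 states the characterization, and Section 4 treats generic payoffs. Proofs are in the appendices.

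### Related Literature

The closest work is KHM, whose dual characterization is our main tool. It builds on the dual vectors of Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997). For two players, the earlier *acceptable* correlated equilibria of Myerson (1986) are those that avoid weakly dominated strategies (Dhillon and Mertens, 1996, Proposition 4), so they form a single face.

The construction of games with prescribed solutions goes back to Bohnenblust, Karlin and Shapley (1950) and Gale and Sherman (1950). From them we borrow the idea of imposing linear equations through the indifference conditions of a zero-sum game. Datta (2003) and Balkenborg and Vermeulen (2014, 2019) prove universality theorems for Nash equilibrium, using more than two players.

Lehrer, Solan and Viossat (2011) characterize the pairs of Nash and correlated equilibrium payoff sets of two-player games. Our Corollary 2 is the counterpart for CPE, while Theorem 1 prescribes the equilibrium sets themselves. Awaya and Krishna (2026) make a single prescribed distribution a strict correlated equilibrium of a common-interest game. Draisma, Hoyer and Portakal (2026) describe the correlated equilibrium polytopes of generic normal forms.

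## 2. Preliminaries

A finite game has players $i=1,\dots,n$, strategy sets $S_i$, and payoffs $u_i$ on $S=\prod_iS_i$. A nonnegative array $\mu$ on $S$ *uses* $s_i$ if $\sum_{s_{-i}}\mu(s_i,s_{-i})>0$. It is *obedient at* $s_i$ if
$$\sum_{s_{-i}}\mu(s_i,s_{-i})\,[u_i(s_i,s_{-i})-u_i(t_i,s_{-i})]\ge0\qquad\text{for all }t_i\in S_i.$$
A *correlated equilibrium* is a probability distribution that is obedient at every strategy. These distributions form a polytope $\mathrm{CE}$, and the Nash equilibria are its product distributions. Throughout, polytopes are convex and a polytope counts as one of its own faces.

### Correlated Perfect Equilibrium

**Definition 1** (KHM). A distribution $\rho$ is a *correlated perfect equilibrium* if it is a limit of strictly positive distributions, each obedient at every strategy that $\rho$ uses.

Equivalently, $\rho\in\mathrm{CE}$ and a single strictly positive array $\mu$ is obedient at every strategy that $\rho$ uses. Indeed, one can then normalize $\rho+\mu/k$. We write $\mathrm{CPE}$ for the set of these distributions. It contains every perfect equilibrium, so it is nonempty, and none of its members uses a weakly dominated strategy (KHM, Lemmas 1 and 2).

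A *deviation plan* $\alpha$ assigns to each strategy $s_i$ a distribution $\alpha_i(\cdot\mid s_i)$ on $S_i$. It *moves* $s_i$ if $\alpha_i(s_i\mid s_i)<1$. Its aggregate gain at $s$ is
$$D(s)=\sum_i\sum_{t_i}\alpha_i(t_i\mid s_i)\,[u_i(t_i,s_{-i})-u_i(s)].$$
The plan is a *dual vector* if $D\ge0$ everywhere. We call a dual vector *gainful* if also $D\ne0$.

**Definition 2.** A set $T\subseteq\bigsqcup_iS_i$ is *safe* if no gainful dual vector moves only strategies in $T$.

Theorem 1 of KHM states that a correlated equilibrium is a CPE if and only if the set of strategies it uses is safe. Let $F_T$ be the face of $\mathrm{CE}$ whose members use only strategies in $T$. Subsets of safe sets are safe, so
$$\mathrm{CPE}=\bigcup_{T\text{ safe}}F_T.\tag{1}$$

## 3. A Characterization of Correlated Perfect Equilibrium Sets

We now state the converse to (1).

**Theorem 1.** *Let $P$ be a polytope and $K\subseteq P$. There are a finite game and an affine bijection $\Phi:P\to\mathrm{CE}$ with $\Phi(K)=\mathrm{CPE}$ if and only if $K$ is a nonempty union of faces of $P$.*

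*In that case, let $v\in K$ be any vertex of $P$ and let $\pi:P\to\mathbb R^2$ be any affine map. The game can be chosen to have two players and to satisfy the following:*

1. *$\Phi(v)$ is its only Nash equilibrium.*
2. *No correlated equilibrium uses a weakly dominated strategy.*
3. *The expected payoff vector at $\Phi(p)$ is $\pi(p)$ for every $p\in P$.*

For example, the CPEs may be exactly the vertices of a polytope, or exactly its boundary. By (2), every correlated equilibrium of these games is acceptable. Taking $P$ to be a simplex gives two consequences.

**Corollary 1.** *Every nonempty finite simplicial complex is homeomorphic to the set of CPEs of a two-player game with a unique Nash equilibrium.*

**Corollary 2.** *Sets $U,V\subseteq\mathbb R^2$ are respectively the correlated equilibrium payoffs and the CPE payoffs of a finite two-player game if and only if $U$ is a polytope and $V\subseteq U$ is a nonempty finite union of polytopes.*

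The construction is also efficient, which lets us measure how hard the set is to navigate.

**Corollary 3.** *Given a two-player game with rational payoffs and two rational CPEs, it is PSPACE-complete to decide whether they are joined by a path of CPEs.*

### An Illustrative Example

In the following game, player 1 either takes an outside option $x_1$ or plays matching pennies. Player 2 has a threat $x_2$.

| | $x_2$ | $y_2$ | $z_2$ |
|---|---|---|---|
| $x_1$ | $-1,\,0$ | $-1,\,0$ | $-1,\,0$ |
| $y_1$ | $-2,\,-4$ | $1,\,-1$ | $-1,\,1$ |
| $z_1$ | $-8,\,2$ | $-1,\,1$ | $1,\,-1$ |

Let each player $i$ replace every recommendation other than $x_1$ by an even mixture of $y_i$ and $z_i$. The aggregate gain is $1$ at $(y_1,x_2)$ and $(z_1,x_2)$, and $0$ elsewhere. Those two cells therefore have probability zero in every correlated equilibrium. Obedience then forces equal probabilities on the four matching-pennies cells.

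Hence $\mathrm{CE}$ is a pyramid. Its apex is the matching-pennies equilibrium. Its base consists of the Nash equilibria in which player 1 plays $x_1$, and these give $x_2$ probability at least $1/5$.

No strategy is weakly dominated, so all these Nash equilibria are perfect (van Damme, 1991, Theorem 3.2.2). Every other point of the pyramid uses all five strategies moved by the dual vector. Thus $\mathrm{CPE}$ consists of the apex and the base, and is disconnected.

Here a dual vector forbids the joint use of several strategies, each harmless alone. To prove Theorem 1, we build a game in which the strategies in use reveal which facets of $P$ contain the equilibrium. We install one gainful dual vector for each forbidden combination. Finally, we add strictly dominated strategies, called *auditors*, that exclude unwanted dual vectors.

## 4. Generic Payoffs

Some ties in the normal form are needed for correlated perfection to remove anything.

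**Proposition 1.** *Fix finite strategy sets. Outside a closed, lower-dimensional semialgebraic set of normal-form payoffs, $\mathrm{CPE}=\mathrm{CE}$.*

A game tree creates ties that persist when its terminal payoffs are perturbed. Its *reduced normal form* identifies strategies that differ only at information sets excluded by the player's own earlier moves. The *outcome* of a distribution on strategy profiles is the induced distribution on terminal nodes.

**Theorem 2.** *For every nonempty finite simplicial complex $\Sigma$, there are a finite two-player game tree with perfect recall and a nonempty open set of terminal payoffs with the following property. At each of these payoffs, the set of CPEs of the reduced normal form and the set of their outcomes are both homotopy equivalent to $\Sigma$.*

In the tree, each player moves at most twice along any path. By comparison, a tree with perfect recall and generic payoffs has only finitely many Nash outcomes (Kreps and Wilson, 1982), and its correlated equilibrium outcomes are convex.

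### Duplicate Strategies

KHM state that CPE is unaffected by duplicating strategies. This holds for correlated equilibria that use all copies of each strategy they use, since supporting arrays can then be split or merged. It fails in general, because Definition 1 places no constraint on an unused copy.

**Proposition 2.** *Obtain $G'$ from a finite game $G$ by adding a copy of every strategy. A correlated equilibrium of $G$, extended by zero to the copies, is a CPE of $G'$ if and only if it uses no weakly dominated strategy.*

After duplication, the whole pyramid in our example is correlated perfect. So is the four-point distribution that KHM exclude in the game of their Figure 1. This is why Theorem 2 specifies the reduced normal form.

## 5. Conclusion

Up to affine isomorphism, the set of CPEs can be any nonempty union of faces of any polytope. Arbitrary homotopy types also persist under perturbations of terminal payoffs in suitable two-player trees, when these are taken in reduced normal form. Any further general restriction on the shape must therefore come from assumptions on the game. Both constructions use strictly dominated strategies. We do not know which shapes occur in games with no dominated strategies at all.

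## References

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *J. Math. Econ.* 1, 67–96.

Awaya, Y., and V. Krishna (2026). Correlated equilibrium: Anything goes. arXiv:2612.26748.

Balkenborg, D., and D. Vermeulen (2014). Universality of Nash components. *Games Econ. Behav.* 86, 67–76.

Balkenborg, D., and D. Vermeulen (2019). On the topology of the set of Nash equilibria. *Games Econ. Behav.* 118, 1–6.

Björner, A. (1995). Topological methods. In *Handbook of Combinatorics*. Elsevier.

Blume, L. E., and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62, 783–794.

Bohnenblust, H. F., S. Karlin, and L. S. Shapley (1950). Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*. Princeton.

Datta, R. S. (2003). Universality of Nash equilibria. *Math. Oper. Res.* 28, 424–432.

Dhillon, A., and J.-F. Mertens (1996). Perfect correlated equilibria. *J. Econ. Theory* 68, 279–302.

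Draisma, J., L. Hoyer, and I. Portakal (2026). On the dimensions of correlated equilibrium polytopes of generic games. arXiv:2608.04924.

Gale, D., and S. Sherman (1950). Solutions of finite two-person games. In *Contributions to the Theory of Games I*. Princeton.

Gopalan, P., P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM J. Comput.* 38, 2330–2355.

Hart, S., and D. Schmeidler (1989). Existence of correlated equilibria. *Math. Oper. Res.* 14, 18–25.

Kline, J. J., W. Huang, and P. Man (2026). Correlated perfect equilibrium. arXiv:2510.07906, version of August 31, 2026.

Kreps, D. M., and R. Wilson (1982). Sequential equilibria. *Econometrica* 50, 863–894.

Luo, X., Y. Qiao, and Y. Sun (2022). A revelation principle for correlated equilibrium under trembling-hand perfection. *J. Econ. Theory* 200.

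Myerson, R. B. (1986). Acceptable and predominant correlated equilibria. *Int. J. Game Theory* 15, 133–154.

Myerson, R. B. (1997). Dual reduction and elementary games. *Games Econ. Behav.* 21, 183–202.

Nau, R. F., and K. F. McCardle (1990). Coherent behavior in noncooperative games. *J. Econ. Theory* 50, 424–444.

van Damme, E. (1991). *Stability and Perfection of Nash Equilibria*, 2nd ed. Springer.

Viossat, Y. (2010). Properties and applications of dual reduction. *Econ. Theory* 44, 53–68.

## Appendix A. Omitted Proofs for Section 3

Necessity in Theorem 1 follows from (1) and the existence of CPEs. If $P$ is a point, a $1\times1$ game proves sufficiency. We may therefore assume that $P\subset\mathbb R^d$ has nonempty interior, $d\ge1$, and $v=0$.

### Coordinates for the pair $(P,K)$

Write $P=\{g_1\ge0,\dots,g_k\ge0\}$, where each $g_\ell$ is affine and $g_\ell(0)\in\{0,1\}$. Since $P$ is bounded and has interior, Farkas' lemma gives:

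(F) Every affine function that is nonnegative on $P$ is a nonnegative combination of the $g_\ell$.

Choose a family $\mathcal J$ of subsets of $\{1,\dots,k\}$ such that
$$K=\{p\in P:\text{ every }J\in\mathcal J\text{ contains an }\ell\text{ with }g_\ell(p)=0\}.\tag{2}$$
The sets $J(p')=\{\ell:g_\ell(p')>0\}$ with $p'\in P\setminus K$ form such a family. Indeed, $J(p')\subseteq J(p)$ exactly when $p'$ lies in the smallest face containing $p$. Each $J\in\mathcal J$ is nonempty because $K$ is nonempty.

Let $h$ be the sum of those $g_\ell$ that vanish at $0$. It is linear, and it is positive on $P\setminus\{0\}$ because $0$ is a vertex. Choose $\Lambda>0$ so that $\tau=1+\Lambda h$ exceeds every $g_\ell$ at every nonzero vertex. Since $\tau(0)\ge g_\ell(0)$, we have $\tau>g_\ell$ on $P\setminus\{0\}$. Define linear functions
$$f_\ell=\begin{cases}g_\ell&\text{if }g_\ell(0)=0,\\ \tau-g_\ell&\text{if }g_\ell(0)=1.\end{cases}$$
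Then $0\le f_\ell\le\tau$ on $P$, and for $p\in P\setminus\{0\}$,
$$f_\ell(p)\in\{0,\tau(p)\}\iff g_\ell(p)=0.\tag{3}$$

Form a list $\zeta=(\zeta_1,\dots,\zeta_m)$ of linear functions, with indices divided into *blocks*. For each $J\in\mathcal J$, one block lists every $f_\ell$ with $\ell\in J$ twice. For each $\ell$, another block lists $f_\ell$ and the zero function. Every block has at least two indices. Put
$$L=\zeta(\mathbb R^d),\qquad \mathcal C=\{(t,z)\in\mathbb R\times L:\ 0\le z_j\le t\text{ for all }j\}.$$

**Lemma 1.** *The map $\zeta$ is injective, and $(\lambda,p)\mapsto\lambda(\tau(p),\zeta(p))$ is a bijection from $(0,\infty)\times P$ onto $\mathcal C\setminus\{0\}$. A point $p\in P$ lies outside $K$ if and only if some block $I$ has $0<\zeta_j(p)<\tau(p)$ for all $j\in I$.*

*Proof.* The constraints active at the vertex $0$ have rank $d$ and occur in the list, so $\zeta$ is injective. Hence $(\lambda,x)\mapsto(\lambda+\Lambda h(x),\zeta(x))$ is a linear bijection from $\mathbb R\times\mathbb R^d$ onto $\mathbb R\times L$.

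It sends the cone $\{(\lambda,\lambda p):\lambda\ge0,\ p\in P\}$ into $\mathcal C$. By (F), that cone is defined by nonnegativity of the homogenizations of the $g_\ell$. Each of these becomes some $z_j$ or $t-z_j$, so the image is all of $\mathcal C$.

The last assertion follows from (2) and (3) when $p\ne0$. At $p=0$ both of its conditions fail. ∎

### The game

Let $E$ be an $m\times m$ matrix with kernel $L$ and at least one zero row. Such a matrix exists because $L\ne\{0\}$. Let $e_j$ be the unit vectors of $\mathbb R^m$, and let $\bar e_j$ be their average over the block containing $j$.

Let $A^+=\{1,\dots,m\}$, let $A^-$ be a disjoint copy, and put $A=A^+\cup A^-$. We write vectors in $\mathbb R^A$ as pairs of vectors in $\mathbb R^m$. Define
$$\langle x,y\rangle=\sum_{a\in A}x_ay_a-\frac1{2m}\Big(\sum_ax_a\Big)\Big(\sum_ay_a\Big).$$
This form vanishes when either argument is a constant vector.

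Player 1 chooses a row and player 2 a column. Each strategy has a label in $\mathbb R^A$, where $j$ ranges over $1,\dots,m$.

| Row $r$ | Label $\varphi(r)$ | Column $c$ | Label $\psi(c)$ |
|---|---|---|---|
| $a\in A$ | $\mathbf 1_{\{a\}}$ | $a\in A$ | $\mathbf 1_{\{a\}}$ |
| $r_j^+,\ r_j^-$ | $(e_j,0)$ | $o^+$ | $\mathbf 1_{A^-}$ |
| $q_j$ | $(-e_j,Ee_j)$ | $o^-$ | $\mathbf 1_{A^+}$ |
| $\bar q_j$ | $(-\bar e_j,Ee_j)$ | | |

Let $Z$ be the union of $A\times A$ and, over all $j$, the sets
$$\{r_j^+\}\times(A^+\cup\{o^+\}),\qquad \{r_j^-\}\times(A^-\cup\{o^-\}),\qquad \{q_j\}\times\{o^+,o^-\}.$$
Writing $[\cdot]$ for the indicator of a statement, set
$$u_1(r,c)=-\langle\varphi(r),\psi(c)\rangle-[(r,c)\notin Z,\ c\in A],$$
$$u_2(r,c)=\langle\varphi(r),\psi(c)\rangle-[(r,c)\notin Z,\ c\notin A].$$

Partition the strategies into *classes*. Each block $I$ gives three row classes, namely $I$, $\{r_j^+:j\in I\}$ and $\{r_j^-:j\in I\}$, and one column class $I$. Each pair $\{q_j,\bar q_j\}$ is a row class. All remaining strategies are singleton classes.

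For each class of either player, give the opponent an *auditor*. This is a new strategy that pays the audited player $1$ for a strategy in that class and $0$ for any other non-auditor. Add one further auditor column $*$, which pays player 1 one in the rows $\bar q_j$ and zero in the other non-auditor rows.

A player who chooses an auditor always receives a fixed amount below every payoff specified so far. Auditors are thus strictly dominated. Call the resulting game $G_0$.

For $(t,z)\in\mathcal C$, define an array $\mu_{t,z}$ that vanishes outside $Z$. On the cells of $Z$, it equals

- $t-z_j$ in row $j\in A^+$;
- $t$ in each row of $A^-$;
- $z_j$ in rows $r_j^+$, $r_j^-$ and $q_j$.

**Lemma 2.** *The nonnegative arrays obedient at every strategy of $G_0$ are exactly the $\mu_{t,z}$ with $(t,z)\in\mathcal C$. Under each of them, obeying any recommendation yields expected payoff zero.*

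*Proof.* We may ignore the auditors, since they are strictly dominated. Call $\mu$ *balanced* if all the vectors $\sum_c\mu(r,c)\psi(c)$ and $\sum_r\mu(r,c)\varphi(r)$ are constant vectors.

If $\mu$ is balanced and supported on $Z$, obeying yields zero and deviating yields at most zero.

Conversely, let $\mu$ be obedient everywhere. The uniform mixture on $A$ gives either player zero against every strategy. So the $\mu$-weighted payoff from each recommendation is nonnegative. These payoffs sum, over both players, to minus the mass outside $Z$. Hence they are all zero, and $\mu$ is supported on $Z$. After any recommendation, the deviations to members of $A$ then yield at most zero and average to zero. Each therefore yields zero, which says that $\mu$ is balanced.

It remains to solve the balance conditions on $Z$. Balance in a row means that its entries on $Z$ are equal. Denote them by $x_a$ in row $a$, by $y_j^\pm$ in row $r_j^\pm$, and by $z_j$ in row $q_j$.

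Balance in column $o^\pm$ says that $(y^\pm-z,\,Ez)$ is constant. Since $E$ has a zero row, this means $y^\pm=z$ and $z\in L$. Balance in a column of $A$ then says that $x+(z,0)=t\mathbf 1_A$ for some $t$. Finally, nonnegativity is equivalent to $(t,z)\in\mathcal C$. ∎

Given a number $\theta_I\in[0,1]$ for each block, define a plan $\alpha^\theta$ as follows. With probability $\theta_I$, a strategy in any of the four classes given by $I$ is replaced by a uniform draw from its class. With the same probability, $q_j$ is replaced by $\bar q_j$ for $j\in I$. Nothing else is moved.

**Lemma 3.** *The dual vectors of $G_0$ that move no auditor and no row $\bar q_j$ are exactly the plans $\alpha^\theta$. Such a plan is gainful if and only if $\theta\ne0$.*

*Proof.* Let $\alpha$ be such a dual vector. Pair any non-auditor with the auditor of its class. At this profile, leaving the class loses strictly and staying in it gains nothing. Thus $\alpha$ preserves classes.

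Consider any plan that preserves classes. The indicator term in a player's payoff is unchanged when that player moves within a class. So, at profiles without auditors,
$$D(r,c)=\langle\varphi(r),\Delta\psi(c)\rangle-\langle\Delta\varphi(r),\psi(c)\rangle,\tag{4}$$
where $\Delta\varphi$ and $\Delta\psi$ are the expected changes of label. These changes have coordinate sum zero, so both brackets are ordinary dot products.

Fix a block $I$. Let $(s_j)_{j\in I}$ be any of its three row classes, and put $\theta_j=\alpha_1(\bar q_j\mid q_j)$. For $i,j\in I$, equation (4) gives
$$D(s_j,i)=\alpha_2(j\mid i)-\alpha_1(s_i\mid s_j),$$
$$D(q_j,i)=(1-\theta_j)[i=j]+\frac{\theta_j}{|I|}-\alpha_2(j\mid i).$$
Each expression is nonnegative and sums to zero over $I\times I$, so each vanishes. Summing the second over $j$ shows that every $\theta_i$ equals the average of the $\theta_j$ over $I$. Call this value $\theta_I$. The two equations now give $\alpha=\alpha^\theta$.

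Conversely, let $\Pi_I$ be the orthogonal projection of $\mathbb R^A$ onto the vectors supported on $I$ with sum zero. Put $\Pi=\sum_I\theta_I\Pi_I$. The table of labels shows that under $\alpha^\theta$ we have $\Delta\varphi=-\Pi\varphi$ and $\Delta\psi=-\Pi\psi$ at every labelled strategy. In particular, $\Pi$ annihilates the labels of $\bar q_j$ and $o^\pm$. Since $\Pi$ is symmetric, (4) vanishes.

At profiles containing an auditor, the gain is zero except that $D(q_j,*)=\theta_I$ for $j\in I$. ∎

### Proof of Theorem 1

Put $\mu^p=\mu_{\tau(p),\zeta(p)}$, which is affine in $p$. By Lemmas 1 and 2, normalizing $\mu^p$ gives a homeomorphism from $P$ onto the correlated equilibria of $G_0$.

*Perfection.* The array $\mu^p$ uses every column in $A$, no auditor, and no row $\bar q_j$. It uses row $j\in A^+$ exactly when $\zeta_j(p)<\tau(p)$. It uses $r_j^\pm$ and $q_j$ exactly when $\zeta_j(p)>0$.

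If $\theta_I>0$, then $\alpha^\theta$ moves column $j$ and rows $j,r_j^\pm,q_j$ for every $j\in I$, because $|I|\ge2$. By Lemma 3, the strategies used by $\mu^p$ therefore fail to be safe exactly when some block has $0<\zeta_j(p)<\tau(p)$ throughout. By Lemma 1, this happens exactly when $p\notin K$.

*Dominance.* Suppose a used strategy were weakly dominated. Replacing it by a dominating mixture would give a gainful dual vector that moves only that strategy. Lemma 3 excludes this.

*Making the map affine.* Let $w_r(p)$ be the mass of row $r$ under $\mu^p$. These functions are affine, and each $g_\ell$ is a positive multiple of one of them. Apply (F) to $1-\eta\sum_rw_r$ for small $\eta>0$. This gives weights $\kappa(r)>0$ with
$$\sum_r\kappa(r)w_r=1\quad\text{on }P.\tag{5}$$

Since $\zeta$ is linear and injective, we can write $\pi_i(p)=\pi_i(0)+\sum_j\pi_{ij}\zeta_j(p)$. Rows $r_j^+$ and $r_j^-$ have the same mass $(m+1)\zeta_j$, so (5) depends only on the sum of their weights. We may therefore arrange that
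$$\kappa(r_j^+)-\kappa(r_j^-)=\varepsilon\pi_{1j}\qquad\text{for all }j,$$
for some small $\varepsilon>0$.

Now divide player 2's payoffs in each row $r$ by $\kappa(r)$. An array $\mu$ is obedient at a strategy in $G_0$ if and only if $\kappa(r)\mu(r,c)$ is obedient at it in the new game. Strict positivity, the strategies in use, and weak dominance are all unchanged.

By (5) and the reformulation following Definition 1, the map
$$\Phi(p)(r,c)=\kappa(r)\mu^p(r,c)$$
is an affine bijection from $P$ onto the new $\mathrm{CE}$, and $\Phi(K)=\mathrm{CPE}$.

*Nash equilibria.* The distribution $\Phi(0)$ is a product. If $p\ne0$, then $\Phi(p)$ uses some $q_j$ and every column in $A$, but gives their combinations probability zero. It is therefore not a product.

*Payoffs.* By Lemma 2, both expected payoffs at $\Phi(p)$ are zero. The probability of $o^+$ minus that of $o^-$ is $\varepsilon\sum_j\pi_{1j}\zeta_j(p)$. The probability of $q_j$ is $2\kappa(q_j)\zeta_j(p)$.

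Add $\pm1/\varepsilon$ to player 1's payoffs in column $o^\pm$. Add $\pi_{2j}/(2\kappa(q_j))$ to player 2's payoffs in row $q_j$. Finally, add $\pi(0)$ to every cell. None of these additions depends on the recipient's own strategy, so incentives are unchanged. The payoff at $\Phi(p)$ is now $\pi(p)$. ∎

### Proofs of the corollaries

*Corollaries 1 and 2.* A finite simplicial complex is a union of faces of a simplex, which gives Corollary 1.

Necessity in Corollary 2 follows from (1). For sufficiency, list the vertices of $U$ and of the polytopes making up $V$. Take a simplex $P$ with one vertex for each listed point, and let $\pi$ send each vertex to its point. Let $K$ be the union of the faces corresponding to the pieces of $V$. Then $\pi(P)=U$ and $\pi(K)=V$. ∎

*Corollary 3.* Linear programming decides whether $T$ is safe and whether $F_T$ is nonempty. By (1), two CPEs are joined by a path exactly when they are linked by a chain of faces $F_T$, with each $T$ safe and consecutive faces intersecting. Such a chain can be guessed one set at a time in polynomial space. Savitch's theorem gives membership in PSPACE.

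For hardness, we use the following result of Gopalan et al. (2009). Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-variable changes lead from one to the other through satisfying assignments.

Delete tautological clauses, and negate variables so that the first assignment is $0$. Let $P=[0,1]^d$. Let $K$ consist of the points at which each clause has a literal of value exactly $1$.

This is a union of faces. Its vertices are the satisfying assignments, and its edges are the cube edges joining two of them. Two vertices are connected in $K$ exactly when they are connected along its edges.

Representation (2) holds with one set of size at most three per clause, and we can take $\Lambda=1$. Hence $G_0$ and the two normalized arrays $\mu^p$ can be computed in polynomial time. The proof of Theorem 1 shows that normalizing $\mu^p$ maps $K$ homeomorphically onto the CPEs of $G_0$. ∎

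## Appendix B. Omitted Proofs for Section 4

### Proof of Proposition 1

The argument follows the use of dual vectors as Markov chains in Myerson (1997) and Viossat (2010).

A semialgebraic correspondence with closed values is continuous outside a closed, lower-dimensional semialgebraic set (Blume and Zame, 1994). It thus suffices to show that $u\mapsto\mathrm{CE}$ is not lower hemicontinuous at a game having some $\rho\in\mathrm{CE}\setminus\mathrm{CPE}$.

Take a gainful dual vector $\alpha$ that moves only strategies used by $\rho$. Suppose no chain $\alpha_i$ had a transient state. Then each would have a strictly positive stationary distribution. Under their product, $D$ would have expectation zero, which is impossible. So some strategy is transient. It is moved, and hence is used by $\rho$.

Let $h_i(s_i)$ be the expected time for $\alpha_i$ to reach a recurrent state from $s_i$. Subtract $\varepsilon h_i(s_i)$ from $u_i(s)$. This raises $D(s)$ by $\varepsilon$ for each transient component of $s$.

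The expectation of $D$ is nonpositive in any correlated equilibrium. So, for every $\varepsilon>0$, no correlated equilibrium of the perturbed game uses a transient strategy. These equilibria cannot approach $\rho$. ∎

### Proof of Theorem 2

Let $\Sigma$ have vertices $1,\dots,k$, and let $\mathcal N$ be its family of minimal nonfaces. For $I\in\mathcal N$, put $I^\circ=I\setminus\{\min I\}$, which is nonempty. Set
$$N=2|\mathcal N|+1,\qquad \delta=1/N,\qquad M=5+192N^2.$$

**The tree.** The players first choose *doors* simultaneously. Player 1 has doors $X_j$ for $1\le j\le k$ and $X_I$ for $I\in\mathcal N$. Player 2 has corresponding doors $Y_j$ and $Y_I$. A door indexed by $j$ has *level* $j$, and a door indexed by $I$ has level $\min I$. Let $B_j=\{\beta\}\cup\{\gamma_I:j\in I^\circ\}$.

Play continues in three cases.

(a) After $(X_I,Y_I)$, player 2 and then player 1 choose a sign. Payoffs are $(1,-1)$ if the signs agree and $(0,0)$ otherwise.

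(b) After $(X_1,Y_j)$ with $j\ge2$, player 2 chooses from $B_j$. Payoffs are $(-2,-M)$ after $\beta$ and $(10N,-M+1)$ otherwise.

(c) After $(X_I,Y_j)$ with $j\in I^\circ$, player 2 chooses from $B_j$. Payoffs are $(-2,-M)$ after $\gamma_I$ and $(-2,-M+1+\delta)$ after any other $\gamma_{I'}$. After $\beta$, player 1 chooses a sign. Payoffs are then $(-2,-M-3)$ for $+$ and $(-3,-M+1)$ for $-$.

All other pairs of doors end the game. The pair $(X_j,Y_j)$ pays $(1,-1)$, and the remaining pairs of equal level pay $(0,0)$. At the remaining pairs of unequal level, the player with the higher level gets $-M$ and the other gets $-2$.

Instead of a door, a player may choose an auditor for any one of the opponent's doors. This ends the game and pays the chooser $-2M$. An opponent who chose a door gets $1$ if it is the audited door and $0$ otherwise.

A player who moves again observes nothing except being called to move. Thus all second moves of a player after a given door form one information set, and the tree has perfect recall.

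Apart from auditors, the reduced strategies are $X_j$, $X_I^\pm$, $Y_I^\pm$, $\beta_j=(Y_j,\beta)$ and $\gamma_{jI}=(Y_j,\gamma_I)$, where $\beta_1$ means $Y_1$. Put
$$T^j=\{X_j,\beta_j\}\cup\{X_I^\pm,Y_I^\pm:\min I=j\}.$$

From now on, allow every terminal payoff to differ from the stated value by less than $\varepsilon$, where $\varepsilon>0$ is sufficiently small. Auditors remain strictly dominated.

**Claim 1.** *$F_{T^j}$ is nonempty for every $j$.*

Take a correlated equilibrium of the game restricted to $T^j$. Obeying pays at least $-1-\varepsilon$. Deviating to another level or to an auditor pays at most $-2+\varepsilon$. Against level $j$, each $\gamma_{jI}$ reaches the same terminal node as $\beta_j$. So no deviation outside $T^j$ is profitable.

**Claim 2.** *If $j$ is the highest level used by a correlated equilibrium, then it uses every strategy in $T^j$.*

Let $w_0$ be the probability that both players have level $j$. Let $w_i$ be the probability that only player $i$ does.

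Either player can replace every level-$j$ recommendation by the door $X_1$ or $Y_1$, which pays at least $-2-\varepsilon$. Obeying pays at most $1+\varepsilon$ on the first event and at most $-M+2+\varepsilon$ on the second. For $\varepsilon\le1/2$, this gives $(M-5)w_i\le4w_0$. In particular, $w_0>0$.

Condition on both players having level $j$, and count all strategies with door $Y_j$ as one option. Each player then has $N_j\le N$ options. Up to $\varepsilon$, payoffs are $(1,-1)$ when the options match and $(0,0)$ otherwise. Let $x$ and $y$ be the conditional marginals of players 1 and 2, and let $p$ be the conditional probability of a match.

Suppose a player replaces every level-$j$ recommendation by a fixed option $a$. Against a lower level, this changes the player's payoff by at most $6$. Obedience therefore implies
$$y_a\le p+\eta,\qquad x_a\ge p-\eta,\qquad\text{where }\eta=2\varepsilon+\frac{24}{M-5}\le\frac1{4N^2}.$$

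Summing over $a$ gives $|p-1/N_j|\le\eta$. Hence $x_a\ge1/N_j-2\eta$ and $y_a\le1/N_j+2\eta$ for all $a$. Since the $y_a$ sum to one, every $x_a$ and $y_a$ is at least $1/N_j-2N\eta\ge1/(2N)$.

It remains to show that $\beta_j$ itself is used when $j\ge2$. If it is not, let player 1 replace every level-$j$ recommendation by $X_1$. Conditional on both players having level $j$, he receives at least $10N/(2N)-2-\varepsilon$ instead of at most $1+\varepsilon$. He also gains against lower levels. This contradicts obedience.

**Claim 3.** *If $I\in\mathcal N$, then $\bigcup_{j\in I}T^j$ is not safe.*

In case (a) for $I$, list player 1's sign first and write
$$a=u_1(+,+)-u_1(-,+),\qquad b=u_1(-,-)-u_1(+,-),$$
$$c=u_2(+,-)-u_2(+,+),\qquad d=u_2(-,+)-u_2(-,-).$$
All four numbers are close to $1$.

Flip the signs of $X_I^+,X_I^-,Y_I^+,Y_I^-$ with probabilities $c/2,d/2,a/2,b/2$, respectively. For each $j\in I^\circ$, replace $\beta_j$ by $\gamma_{jI}$ with probability $1/4$.

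The aggregate gain is exactly zero at the four profiles of case (a) for $I$. At the unperturbed payoffs, for $j\in I^\circ$, the gain is

- $-\tfrac12+\tfrac34$ at $(X_I^+,\beta_j)$;
- $\tfrac12-\tfrac14$ at $(X_I^-,\beta_j)$;
- $\tfrac14$ at $(X_1,\beta_j)$;
- at least $\delta/4$ at $(X_{I'}^\pm,\beta_j)$, whenever $I'\ne I$ and $j\in (I')^\circ$.

These gains remain positive for small $\varepsilon$. At every other profile, neither player's deviation changes the terminal node. The plan is therefore a gainful dual vector.

**Claim 4.** *If $J$ is a face of $\Sigma$, then $\bigcup_{j\in J}T^j$ is safe.*

Let $\alpha$ be a dual vector that moves only strategies in this set. Pairing a strategy with the auditor of its door shows that $\alpha$ preserves doors.

At each profile of case (a), one player strictly loses by flipping. If that player's strategy is moved, the opponent's must be moved too. These implications run around the cycle
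$$X_I^+\to Y_I^+\to X_I^-\to Y_I^-\to X_I^+.$$

Suppose one of these four strategies is moved. Then $X_I^+$ is moved, so $\min I\in J$. Flipping $X_I^+$ loses against $\beta_j$ for each $j\in I^\circ$, so all those $\beta_j$ are moved as well. This gives $I\subseteq J$, which is impossible. Thus no sign is flipped.

Suppose some $\beta_j$ is moved. Choose $I$ to maximize the probability $\xi>0$ of replacing it by $\gamma_{jI}$. Then
$$D(X_I^-,\beta_j)\le\xi\,\big(-1+2\varepsilon+|\mathcal N|(\delta+2\varepsilon)\big)<0,$$
a contradiction. Hence $\alpha$ moves nothing and is not gainful.

**The homotopy type.** Put $J(T)=\{j:T^j\subseteq T\}$, and let $\mathcal T$ be the family of safe sets with $J(T)\ne\emptyset$. Let $\omega$ be the linear map taking a distribution to its outcome. We have three covers by nonempty polytopes, all indexed by $\mathcal T$:

- The sets $F_T$ cover $\mathrm{CPE}$, by (1) and Claims 1 and 2.
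- The sets $\omega(F_T)$ cover $\omega(\mathrm{CPE})$.
- The simplices with vertex sets $J(T)$ lie in $\Sigma$ by Claim 3, and cover it by Claim 4.

In each cover, a subfamily has a common point exactly when its sets $J(T)$ have a common element. This is clear for the third cover. For the first two, a common element $j$ supplies a common point by Claim 1. Conversely, a common equilibrium or outcome determines the highest level $j$ in use, because terminal nodes record both doors. Claim 2 puts this $j$ in every $J(T)$.

The three covers thus have the same nerve. By the nerve theorem (see Björner, 1995), a finite union of polytopes is homotopy equivalent to the nerve of that cover. ∎

### Proof of Proposition 2

The phenomenon is related to the failure of the revelation principle under common perturbations in Luo, Qiao and Sun (2022, Section 5.1).

Duplication does not affect weak dominance, so necessity is Lemma 2 of KHM.

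For sufficiency, let $\rho$ be a correlated equilibrium of $G$ that uses no weakly dominated strategy. Its extension is a correlated equilibrium of $G'$. Each used $s_i$ is a best reply to some strictly positive belief $b_{s_i}$ on $S_{-i}$, by the standard characterization of weak dominance (KHM, Claim 1). Choose $\lambda$ so that $\lambda b_{s_i}(s_{-i})\ge2^{n-1}$ for all such $s_i$ and all $s_{-i}$.

Start with weight one on every profile of $G'$. For each used $s_i$ and each $s_{-i}$, add $\lambda b_{s_i}(s_{-i})-2^{n-1}$ to the profile in which $i$ plays $s_i$ and all opponents play the copies of $s_{-i}$. That profile contains no other used strategy.

After the opponents' copies are identified with their originals, the weights accompanying $s_i$ are therefore exactly $\lambda b_{s_i}$. The array is strictly positive and obedient at every used strategy, so $\rho$ is a CPE of $G'$. ∎
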